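\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Exponential Adaptive Regulation Without Growing Gains, and a Smoothness Obstruction, for Strict-Feedback Systems with Time-Varying Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For strict-feedback systems whose parameters vary arbitrarily fast within unknown bounds, existing designs obtain exponential regulation from weights that grow without bound or from switching. We show that neither is needed. We give an explicit locally Lipschitz state feedback with one adaptive gain, updated by $\dot k=2\lambda|\sin k|+|x|^2/(1+|x|^2)$. From every initial state, the output stays in a prescribed funnel whose width is bounded away from zero, the gain converges, and the state and input are bounded by $Ce^{-\lambda t}$, where $\lambda$ is chosen freely and $C$ depends on the trajectory. The regressors, which vanish at the origin, the parameter bounds and the fixed control direction are all unknown. The corner of $|\sin k|$ is essential: for plants of order at least two with no known lower bound on the control gain, every finite-dimensional $C^1$ controller whose signals converge from an open set of initial states has a trajectory with decay exponent zero. This obstruction is sharp. Convergent $C^1$ controllers attain every subexponential rate, and when the control direction is known, an analytic controller with a bounded nonconvergent clock attains every exponential rate.
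\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper concerns the single-input strict-feedback plant
\begin{equation}\label{system}
\left\{\begin{array}{l}
\dot x_i=\phi_i^{\top}(\underline x_i)\theta(t)+x_{i+1},\quad 1\le i<n,\\
\dot x_n=\phi_n^{\top}(\underline x_n)\theta(t)+b(t)u,\\
y=x_1,
\end{array}\right.
\end{equation}
where $\underline x_i=[x_1,\dots,x_i]^\top$ and the state $x=\underline x_n$ is measured. Each regressor $\phi_i$ is $C^1$ and vanishes at the origin. The parameters may vary at any speed, subject to two assumptions.

\begin{assumption}[Bounded parameters]\label{as1}
The vector $\theta(\cdot)$ is measurable and bounded. No bound is known.
\end{assumption}

\begin{assumption}[Fixed control direction]\label{as2}
The gain $b(\cdot)$ is measurable, has constant sign, and satisfies $0<\ell_b\le|b(t)|\le\bar b$. The sign, $\ell_b$ and $\bar b$ are unknown.
\end{assumption}

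When the regressors, the sign of $b$ and the radius of the range of $\theta$ are known, Chen and Astolfi \cite{chen} regulate (\ref{system}) asymptotically by the congelation of variables. Ye and Song \cite{ye} add a global output funnel. Their controller is smooth, its estimates converge, and it contains no gain that keeps growing with time. Its guaranteed exponential rate, however, describes only the approach of $y$ to a residual set, and \cite{ye} closes by asking for exponential stabilization under unknown time-varying parameters and control coefficients.

The answer given in \cite{yewu} brings a growing gain back: the errors are multiplied by $e^{\lambda t}$ inside the controller. The same device is used in \cite{song} and goes back at least to \cite{ilchowens,logemann}. Funnels that close to zero width \cite{lee,berger} contain an unbounded weight as well. Other routes to exponential regulation use switching or triggered identification \cite{fu,karkr}, or excitation conditions \cite{glush}, and were developed for constant parameters. The smooth time-invariant design of \cite{karas} quantifies convergence to zero when a constant parameter lies in a preassigned ball, and convergence to a residual set otherwise. The recent design of \cite{golestani} treats time-varying parameters with bounded weights, and its convergence to zero is asymptotic. On the negative side, slow convergence and the limit gains of particular adaptive schemes are studied in \cite{krstic96,townley,jenkins}. We know of no result that decides whether an ordinary differential equation with bounded signals and no singular coefficients can regulate (\ref{system}) exponentially.

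We decide this question. There are three desirable properties: the controller is $C^1$, all its signals converge, and $x$ decays exponentially. For $n\ge2$, any two can be had, but not all three. Precisely:
\begin{itemize}
\item[$i)$] A locally Lipschitz controller with one convergent gain enforces a global funnel and any assigned exponential rate under Assumptions \ref{as1}--\ref{as2}, without using the regressors. A $C^1$ variant attains any assigned subexponential rate (Theorem \ref{th:main}).
\item[$ii)$] If the sign of $b$ is known, a real-analytic controller with bounded signals attains any exponential rate. Its clock does not converge (Theorem \ref{th:perron}).
\item[$iii)$] If $n\ge2$, or if a regressor has a nonzero linear part, no finite-dimensional $C^1$ controller that converges from an open set of initial states guarantees exponential decay, not even at a trajectory-dependent rate. This remains true with all the prior knowledge used in \cite{ye} (Theorem \ref{th:no} and Corollary \ref{cor}).
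\end{itemize}
Our exponential estimates have a trajectory-dependent constant. Theorem \ref{th:unif} shows, already for a scalar plant under Assumption \ref{as1}, that locally Lipschitz controllers with bounded signals cannot remove this dependence.

Several ingredients are borrowed. Funnels of infinite initial width come from \cite{irs}, the recursion of barrier gains from \cite{bech}, and the sign-changing gain from \cite{nussbaum,berger}. Lyapunov-unstable attracting sets were used for parameter search in \cite{tyukin}. Theorem \ref{th:perron} exploits the coefficients of Perron's example \cite{perron}, and Theorem \ref{th:no} uses the Lyapunov--Perron method \cite{coppel}. The need for nonsmoothness recalls the exponential stabilization of driftless systems \cite{mcloskey}, although the cause is different.

\section{Preliminaries}
\subsection{Two Design Functions}
\begin{definition}
A \emph{performance function} is a bounded continuous $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ that is Lipschitz and bounded away from zero on $[t_0,\infty)$ for each $t_0>0$.
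\end{definition}

The associated funnel is $\varphi(t)|y(t)|<1$. It does not restrict the initial state. For example, $1/\varphi(t)=\operatorname{artanh}(0.9e^{-t}+0.1)$ gives a funnel of the type used in \cite{ye}.

\begin{definition}
A \emph{ratchet function} is an even, $\pi$-periodic, Lipschitz function $\chi:\R\to[0,\infty)$ that vanishes exactly at the multiples of $\pi$.
\end{definition}

The main example is $\chi(k)=2\lambda|\sin k|$ with $\lambda>0$. We also write
\[
q(x)=\frac{|x|^2}{1+|x|^2}.
\]

\subsection{Control Objective}
We consider finite-dimensional controllers
\begin{equation}\label{class}
\dot\xi=g(x,\xi,r(t)),\qquad u=h(x,\xi,r(t)),
\end{equation}
where $g$ and $h$ are locally Lipschitz on an open set $\mathcal D$. The vector $r(t)$ collects the explicit functions of time, such as $\varphi$. It is continuous, bounded, and Lipschitz on $[1,\infty)$. The controller is called $C^1$, or analytic, if $g$ and $h$ are.

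\begin{definition}\label{def:sol}
A closed-loop solution defined on $[0,\infty)$ is \emph{confined} if $(x,\xi,r)$ stays in a compact subset of $\mathcal D$. It is \emph{convergent} if $x\to0$ and $(x,\xi,r)$ tends to a point of $\mathcal D$.
\end{definition}

Confinement is our meaning of ``no growing gain''. It rules out multiplication by $e^{\lambda t}$, and also division by a state that tends to zero. The objective is to make every solution confined, keep $y$ in the funnel, and drive $x$ to zero at an assigned exponential rate.

Solutions are understood in the sense of Carath\'eodory, and differential inequalities hold almost everywhere. The letter $C$ denotes constants that may depend on the plant, the controller and the solution, but not on time.

\section{Motivating Example}
Take the scalar plant
\begin{equation}\label{scalar}
\dot x=\theta(t)x+u
\end{equation}
with $u=-kx$. The classical law $\dot k=x^2$ gives no exponential rate: for $\theta(t)=2t/(1+t)$ it has the solution $x=1/(1+t)$, $k=2-1/(1+t)$. We add one term,
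\begin{equation}\label{scalarlaw}
\dot k=2\lambda|\sin k|+x^2 .
\end{equation}
When $x=0$, each multiple of $\pi$ attracts $k$ exponentially from the left and repels it to the right. The gain therefore waits exponentially close to a threshold, and an error that decays too slowly pushes it across.

\begin{proposition}
Under Assumption \ref{as1}, every solution of (\ref{scalar})--(\ref{scalarlaw}) with $u=-kx$ has a convergent gain and satisfies $|x(t)|\le Ce^{-\lambda t}$.
\end{proposition}

\textit{Proof:} Since $k$ is nondecreasing, $|x|$ grows at most exponentially and the solution is global. The case $x\equiv0$ is clear, so let $x\ne0$; then $k$ is strictly increasing. While $(m-1)\pi<k<m\pi$, the positive function $Y=\tan((m\pi-k)/2)$ obeys
\begin{equation}\label{Y}
\frac{d}{dt}\big(e^{2\lambda t}Y\big)=-\tfrac12(1+Y^2)e^{2\lambda t}x^2 .
\end{equation}
If $k\to\infty$, then $x$ decays faster than every exponential. But by (\ref{Y}), passing from $Y=1$ at a time $t_m$ to $Y=0$ requires $\int_{t_m}^\infty e^{2\lambda(t-t_m)}x^2dt\ge1$, which fails for large $m$. So $k$ is bounded and eventually stays in one interval. Then (\ref{Y}) gives $\int_0^\infty e^{2\lambda t}x^2dt<\infty$. As $|\dot x|\le C|x|$, the derivative of $e^{2\lambda t}x^2$ is integrable, and the claim follows. \done

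Thus the weight $e^{2\lambda t}$ appears in the analysis although the controller never forms it.

\section{Design for High-Order Time-Varying Systems}\label{sec:design}
Put $k_i=k^{2^i}$, so that $k_1=k^2$ and $k_{i+1}=k_i^2$. With $\alpha_0=0$, define
\begin{equation}\label{control}
\left\{\begin{array}{ll}
z_i=x_i-\alpha_{i-1},\quad \gamma_i=\dfrac{1}{1-\varphi^2z_i^2}, & 1\le i\le n,\\[2mm]
\alpha_i=-k_i\gamma_iz_i, & 1\le i<n,\\[1mm]
u=-N(s)z_n,\quad s=k+\gamma_n-1, &
\end{array}\right.
\end{equation}
where
\begin{equation}\label{N}
N(s)=s^{2^n}\cos s .
\end{equation}
If the sign of $b$ is known, one may instead take
\begin{equation}\label{Nknown}
N(s)=\sgn(b)\,s^{2^n}.
\end{equation}
These formulas are analytic in $(x,k,\varphi)$ on the open set $\mathcal D$ defined successively by $k>0$ and $|\varphi z_i|<1$, $i=1,\dots,n$. Every $x(0)$ is allowed because $\varphi(0)=0$.

In this section we use only the following properties of the update law:
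\begin{equation}\label{kprop}
k\ge1,\qquad 0\le\dot k\le\kappa
\end{equation}
for a constant $\kappa>0$, and any further controller states are bounded and do not restrict $\mathcal D$. Fix a maximal solution on $[0,t_{\max})$ and a time $t_0\in(0,t_{\max})$. All estimates below refer to $[t_0,t_{\max})$, where $\varphi$, $\dot\varphi$ and all $|z_i|<1/\varphi$ are bounded. We do not yet know that $k$ is bounded.

With $\Delta_i=\phi_i^\top\theta-\dot\alpha_{i-1}$ we have
\begin{equation}\label{dz}
\begin{aligned}
\dot z_i&=\alpha_i+z_{i+1}+\Delta_i\quad(i<n),\\
\dot z_n&=-bN(s)z_n+\Delta_n,
\end{aligned}
\end{equation}
and, for $i<n$,
\begin{equation}\label{dalpha}
\dot\alpha_i=-k_i\Gamma_i\dot z_i+\Big(2^i\frac{\dot k}{k}+2\varphi\dot\varphi z_i^2\gamma_i\Big)\alpha_i,
\end{equation}
where $\Gamma_i=\gamma_i(2\gamma_i-1)\ge1$. We prove by induction on $i\le n$ the statement
\[
(H_i):\quad \alpha_j\text{ and }\gamma_j\text{ are bounded for }1\le j<i .
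\]
It is void for $i=1$.

\textit{Consequences of $(H_i)$:} Let $S_j=|z_j|+\sum_{l<j}|\alpha_l|$. Since $|z_l|\le|\alpha_l|$ for $l<n$, we have $S_j\le S_{j+1}$ and $|\underline x_j|\le2S_j$. Under $(H_i)$, $S_i$ is bounded, so $|\phi_j^\top\theta|\le CS_j$ for $j\le i$. It follows that
\begin{equation}\label{Delta}
|\Delta_j|\le Ck_jk^{-2}S_j,\qquad j\le i .
\end{equation}
Indeed, this is clear for $j=1$. If it holds for some $j<i$, then (\ref{dz})--(\ref{dalpha}) give $|\dot\alpha_j|\le Ck_j^2k^{-2}S_{j+1}$, and hence it holds for $j+1$.

For the analysis only, set $\alpha_n=-k_nz_n$. For the current $i$ define
\[
\omega_j=\prod_{l=j+1}^{i}\frac{k_l}{k}\ge1,\qquad W_i=\max_{1\le j\le i}\omega_j|\alpha_j| .
\]
For $l<j\le i$ we have $\omega_j|\alpha_l|\le kW_i/k_j$, and also $\omega_j|z_j|\le W_i/k_j$. Hence $\omega_jS_j\le nkW_i/k_j$. With (\ref{Delta}) and $\omega_j=\omega_{j+1}k_{j+1}/k$, this yields
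\begin{equation}\label{small}
\omega_j|\Delta_j|\le\frac{CW_i}{k}\ \ (j\le i),\qquad
\omega_j|z_{j+1}|\le\frac{W_i}{k}\ \ (j<i).
\end{equation}
Almost everywhere, $\dot W_i$ equals the derivative of $\omega_j|\alpha_j|$ for any $j$ attaining the maximum. Moreover $\dot\omega_j/\omega_j$ is bounded. If such a $j$ satisfies $j<n$ and $\gamma_j$ is bounded, then (\ref{dalpha}) gives
\begin{equation}\label{dW}
\dot W_i\le k_j\Gamma_j\Big(-W_i+\frac{CW_i}{k}+\omega_j|z_{j+1}|\Big).
\end{equation}
In particular, by (\ref{small}),
\begin{equation}\label{inner}
\dot W_i\le-kW_i\quad\text{if }j<i\text{ and }k\text{ is large enough.}
\end{equation}

\textit{Step $i$ $(i=1,\dots,n-1)$:} Assume $(H_i)$ and put $\zeta_i=\varphi z_i$. Since $\gamma_i\zeta_i^2=\gamma_i-1$, (\ref{dz}) and (\ref{Delta}) give
\[
\tfrac12\tfrac{d}{dt}\zeta_i^2\le k_i\,(1-\gamma_i+C).
\]
As $\gamma_i$ is an increasing function of $\zeta_i^2$, it is bounded. If $k$ is bounded, then so is $\alpha_i$. Otherwise $t_{\max}=\infty$ and $k\to\infty$. For large $t$, either (\ref{inner}) applies, or the maximum is attained at $j=i$ and (\ref{dW}) gives $\dot W_i\le k_i\Gamma_i(-W_i/2+|z_{i+1}|)$. Since $z_{i+1}$ is bounded, so is $W_i\ge|\alpha_i|$. This proves $(H_{i+1})$.

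\textit{Step $n$:} Now $(H_n)$ holds, so $x$ is bounded. Call a positive integer $m$ \emph{favorable} if $(-1)^m=\sgn(b)$, and let $\ell=\ell_b\cos1$. For favorable $m$,
\begin{equation}\label{good}
bN(s)\ge\ell s^{2^n}\ge\ell k_n\quad\text{when }|s-m\pi|\le1 .
\end{equation}
With (\ref{Nknown}), these inequalities hold at all times.

We claim that for all sufficiently large favorable $m$,
\begin{equation}\label{sbound}
k(t)\le m\pi\quad\Longrightarrow\quad s(t)\le m\pi+1 .
\end{equation}
Suppose that $k\le m\pi$ and $m\pi+\frac12\le s\le m\pi+1$. Then $\gamma_n\ge\frac32$, so $\zeta_n=\varphi z_n$ satisfies $\zeta_n^2\ge\frac13$. Using (\ref{dz}), (\ref{Delta}), (\ref{good}) and $k\le s$,
\[
\tfrac12\tfrac{d}{dt}\zeta_n^2\le-bN(s)\zeta_n^2+Ck_nk^{-2}\le-s^{2^n}\Big(\frac\ell3-\frac{C}{s^2}\Big).
\]
Hence $\dot s=\dot k+\gamma_n^2\frac{d}{dt}\zeta_n^2<0$ in this strip when $m$ is large. Taking also $m\pi>s(t_0)$, and recalling that $k$ is nondecreasing, we obtain (\ref{sbound}).

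Finally, if the maximum defining $W_n$ is attained at $j=n$, then (\ref{dz}) and (\ref{small}) give
\begin{equation}\label{last}
\dot W_n\le\big(-bN(s)+Ck_n/k\big)W_n .
\end{equation}
The next lemma collects what the design provides.

\begin{lemma}\label{lem:design}
Under Assumptions \ref{as1}--\ref{as2} and (\ref{kprop}), the solution exists on $[0,\infty)$ and $\varphi|y|<1$. Moreover:
\begin{itemize}
\item[(a)] If $k$ is bounded, the solution is confined and
\begin{equation}\label{point}
|x(t)|^2+|u(t)|^2\le C\int_t^{t+1}q(x(\tau))\,d\tau .
\end{equation}
\item[(b)] If $k\to\infty$, then $|x|\le2nW_n\le Ck^{2^{n+1}}$ for $t\ge t_0$, and $\dot W_n\le-kW_n$ whenever $m\pi-1\le k\le m\pi$ for a sufficiently large favorable $m$. With (\ref{Nknown}), the last inequality holds for all large $t$.
\end{itemize}
\end{lemma}

\textit{Proof:} If $k$ is bounded, (\ref{sbound}) bounds $\gamma_n$. Then $x$ and all $\gamma_i$ are bounded, so the solution stays in a compact subset of $\mathcal D$. By (\ref{kprop}) this would be the case if $t_{\max}<\infty$; hence $t_{\max}=\infty$. The funnel inequality is part of the definition of $\mathcal D$.

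In case (a), all coefficients in (\ref{control}) are bounded, so $|u|+|\dot x|\le C|x|$. Therefore $|x(t)|\le C|x(\tau)|$ for $\tau\in[t,t+1]$. Since $|x|^2\le Cq(x)$, we get (\ref{point}).

In case (b), the two-sided bound follows from $|x|\le2S_n$ and $(H_n)$. If $m\pi-1\le k\le m\pi$, then $s\ge k$ and (\ref{sbound}) give $|s-m\pi|\le1$. Now apply (\ref{inner}), (\ref{good}) and (\ref{last}). \done

\section{Stability Analysis}
\subsection{The Ratchet Law}
Let $\chi$ be a ratchet function with Lipschitz constant $\Lambda$, and close the loop with
\begin{equation}\label{law}
\dot k=\chi(k)+q(x),\qquad k(0)\ge1 .
\end{equation}
Then (\ref{kprop}) holds with $\kappa=1+\max\chi$.

First, $k$ is bounded. Suppose that $k\to\infty$. For a large favorable $m$, let $t_m<t_m'<t_m''$ be the first times at which $k$ equals $m\pi-1$, $m\pi-\frac12$ and $m\pi$. Then $t_m'-t_m\ge1/(2\kappa)$. On $[t_m,t_m'']$ we have $m\le k\le m\pi$, so Lemma \ref{lem:design}(b) gives
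\[
q(x(t))\le Cm^{2^{n+2}}e^{-2m(t-t_m)},
\]
with $C$ independent of $m$. The gap $D=m\pi-k$ satisfies $\dot D\ge-\Lambda D-q(x)$. Integration from $t_m'$ to $t_m''$ yields, for $2m>\Lambda$,
\[
0=e^{\Lambda(t_m''-t_m')}D(t_m'')\ge\frac12-\frac{Cm^{2^{n+2}}e^{-m/\kappa}}{2m-\Lambda}.
\]
The right side is positive for large $m$, a contradiction.

Next, $k$ increases to a limit $k_\infty$. Since $\dot k\ge\chi(k)$, this limit is a multiple of $\pi$. Put $D=k_\infty-k\ge0$. Then $\int_t^\infty q\le D(t)$, so (\ref{point}) and (\ref{law}) give
\begin{equation}\label{key}
|x(t)|^2+|u(t)|^2\le CD(t),\qquad\dot D\le-\chi(D).
\end{equation}
The plant thus inherits the rate of the scalar equation $\dot D=-\chi(D)$, which the designer chooses.

If $\chi=2\lambda|\sin(\cdot)|$, then $\frac{d}{dt}\tan(D/2)\le-2\lambda\tan(D/2)$ once $D<\pi$. Hence $D\le Ce^{-2\lambda t}$.

Finally, let $\varepsilon:[0,\infty)\to(0,\infty)$ be continuous and decrease to zero. There is a $C^1$ ratchet function with
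\begin{equation}\label{chi1}
\chi(D)=8\int_0^D\varepsilon\Big(\log\frac1{2\tau}\Big)d\tau,\qquad0\le D\le\tfrac12,
\end{equation}
because the integrand tends to zero as $\tau\downarrow0$. Integrating over $[D/2,D]$ only, we see that $\chi(D)\ge4D\varepsilon(\log(1/D))$. Choose $t_1$ with $D(t_1)\le\frac12$. If $D$ reaches zero there is nothing to estimate. Otherwise $P=\log(1/D)$ is increasing and $\dot P\ge4\varepsilon(P)$ for $t\ge t_1$. Thus $P(t)\ge2t\varepsilon(P(t))$ for $t\ge2t_1$, which implies $P(t)\ge\min\{t,2t\varepsilon(t)\}$. Consequently $D\le Ce^{-2t\varepsilon(t)}$.

We have established the following theorem.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as1}--\ref{as2} hold. Apply (\ref{control}), (\ref{N}) and (\ref{law}) to (\ref{system}), with any performance function $\varphi$ and any ratchet function $\chi$. For every $x(0)\in\R^n$, the solution is confined, $\varphi(t)|y(t)|<1$ for all $t\ge0$, $x\to0$, and $k$ converges. In particular, the solution is convergent if $\varphi$ has a limit. Furthermore:
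\begin{itemize}
\item[(a)] If $\chi(k)=2\lambda|\sin k|$, then
\[
|x(t)|+|u(t)|\le Ce^{-\lambda t},\quad k_\infty-k(t)\le Ce^{-2\lambda t}.
\]
\item[(b)] If $\chi$ is a $C^1$ ratchet function satisfying (\ref{chi1}), then the controller is $C^1$ and $|x(t)|+|u(t)|\le Ce^{-t\varepsilon(t)}$.
\end{itemize}
The constant $C$ depends on the trajectory. \done
\end{theorem}

\begin{remark}
The controller depends only on $n$, $\varphi$ and $\chi$. Like a switching controller, it tries larger and larger gains of alternating sign, but the transitions are made by a single Lipschitz differential equation. The barriers protect the funnel while the sign is wrong.
\end{remark}

\begin{remark}
The law (\ref{law}) is monotone and has no leakage, so persistent measurement errors can make $k$ drift. No robustness to such errors is claimed.
\end{remark}

\subsection{An Analytic Law with a Nonconvergent Clock}
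The corner can be exchanged for a bounded clock that never settles. Let
\[
E_\pm(t)=-4\lambda(1+t)\big(2\pm\sin(16\log(1+t))\big),\quad a_\pm=\dot E_\pm .
\]
The functions $a_\pm$ are bounded and Lipschitz. They are affine in the states $c_1,c_2$ of the polynomial system $\dot c_0=-c_0^2$, $\dot c_1=-16c_0c_2$, $\dot c_2=16c_0c_1$ started at $(1,1,0)$. Replace (\ref{law}) by
\begin{equation}\label{perronlaw}
\dot k=\eta_++\eta_-,\quad\dot\eta_\pm=\big(a_\pm(t)\eta_\pm+q(x)\big)(1-\eta_\pm),
\end{equation}
with $k(0)\ge1$ and $0<\eta_\pm(0)<1$.

\begin{theorem}\label{th:perron}
Let Assumptions \ref{as1}--\ref{as2} hold, with the sign of $b$ known. The analytic controller (\ref{control}), (\ref{Nknown}), (\ref{perronlaw}) makes every solution confined, and $\varphi|y|<1$ and $|x(t)|+|u(t)|\le Ce^{-\lambda t}$, with $C$ depending on the trajectory.
\end{theorem}

\textit{Proof:} The variables $Y_\pm=\eta_\pm/(1-\eta_\pm)$ solve the linear equations
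\begin{equation}\label{Ypm}
\dot Y_\pm=(a_\pm+q)Y_\pm+q .
\end{equation}
Hence $0<\eta_\pm<1$, and Lemma \ref{lem:design} applies with $\kappa=2$. If $k\to\infty$, then $q(x(t))$ decays faster than every exponential, by Lemma \ref{lem:design}(b). Since $-12\lambda(1+t)\le E_\pm\le-4\lambda(1+t)$, variation of constants in (\ref{Ypm}) gives $Y_\pm\le Ce^{-4\lambda t}$. Then $\dot k$ is integrable, a contradiction.

So $k$ is bounded. The $\eta_\pm$ are integrable and have bounded derivatives, so they tend to zero and the $Y_\pm$ are bounded. By (\ref{Ypm}),
\begin{equation}\label{weighted}
\int_0^te^{E_\pm(t)-E_\pm(\tau)}q(x(\tau))\,d\tau\le C\quad\text{for all }t .
\end{equation}
Given $T\ge0$, choose the sign for which $E_\pm(T)\le-8\lambda(1+T)$. Since $16\log\frac32>2\pi$, there is a $t$ with $2+T\le1+t\le\frac32(2+T)$ and $E_\pm(t)=-4\lambda(1+t)$. Then $E_\pm(t)-E_\pm(T)\ge2\lambda T-4\lambda$. As $E_\pm$ is Lipschitz, (\ref{weighted}) yields $\int_T^{T+1}q\le Ce^{-2\lambda T}$. Now use (\ref{point}). \done

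\section{Limits of Performance}
\subsection{Convergent $C^1$ Controllers}
Write $w=(x,\xi)$ and $p=(\theta,b)$, and denote the closed loop (\ref{system}), (\ref{class}) by $\dot w=F(w,r(t),p(t))$. Piecewise constant signals have finitely many jumps on bounded intervals. We consider three situations, each with a set $\mathcal P$ of parameter values and a nominal value $p_0\in\mathcal P$:
\begin{itemize}
\item[(A)] $n\ge2$, $\mathcal P=\{(0,b):0<b\le1\}$ and $p_0=(0,1)$.
\item[(B)] $n=1$, $\phi_1'(0)^\top\theta_0>0$, $\mathcal P=\{(\theta_0,b):0<b\le1\}$ and $p_0=(\theta_0,1)$.
\item[(C)] Some $\phi_i$ has a nonzero Jacobian at the origin, $\mathcal P$ consists of all pairs $(\theta,1)$, and $p_0=(0,1)$.
\end{itemize}
In (A), the plant is just a chain of integrators whose actuator sometimes loses effectiveness.

\begin{theorem}\label{th:no}
In any of the situations (A)--(C), let (\ref{class}) be a $C^1$ controller and let $\mathcal U$ be a nonempty open set of initial states $w(0)$. Suppose that every solution from $\mathcal U$ is convergent whenever $p(\cdot)$ is piecewise constant, takes values in $\mathcal P$, and equals $p_0$ after a finite time. Then there are an initial state in $\mathcal U$ and a piecewise constant signal with at most three values in $\mathcal P$ for which the solution is confined and
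\begin{equation}\label{zeroexp}
\limsup_{t\to\infty}\frac1t\log|x(t)|=0 .
\end{equation}
Two values suffice in (A) and (B).
\end{theorem}

The idea is that a convergent $C^1$ controller must ignore small perturbations even if they decay at a very slow exponential rate. Bursts of parameter variation can then raise the state to that level again and again. We need three lemmas, in which the controller is $C^1$.

For a fixed signal $p(\cdot)$, call a solution $w^*$ \emph{stable} if nearby initial states give global solutions and $\sup_{t\ge0}|w(t)-w^*(t)|\to0$ as $w(0)\to w^*(0)$. The maps $w(0)\mapsto w(T)$ are homeomorphisms between open sets, so stability can equally be tested by perturbing the state at any time $T$.

\begin{lemma}\label{lem:baire}
Fix a piecewise constant $p(\cdot)$. If all solutions from a nonempty open set $\mathcal V$ are convergent, then one of them is stable.
\end{lemma}

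\textit{Proof:} Let $\mathcal C_{jm}$ be the set of initial states in $\mathcal V$ with $|w(t)-w(m)|\le1/j$ for all $t\ge m$. It is closed in $\mathcal V$, and $\bigcup_m\mathcal C_{jm}=\mathcal V$ for each $j$. By Baire's theorem, each $\bigcup_m\operatorname{int}\mathcal C_{jm}$ is dense and open in $\mathcal V$, and some point lies in all of these sets. Continuous dependence on each $[0,m]$ shows that its solution is stable. \done

\begin{lemma}\label{lem:shadow}
Let $p(\cdot)$ be piecewise constant and equal to $p_0$ on $[t_*,\infty)$. Let $w^*$ be a stable convergent solution, $(w^*,r)\to(\bar w,\bar r)$, and put $A=\frac{\partial F}{\partial w}(\bar w,\bar r,p_0)$.
\begin{itemize}
\item[(a)] For every $\rho>0$ and every sufficiently small $\epsilon>0$ there are $T\ge t_*$ and $\delta\in(0,1]$ with the following property. If $v$ is measurable, $|v(t)|\le\delta e^{-\epsilon t}$ and $|w(T)-w^*(T)|\le\delta$, then the solution of $\dot w=F(w,r,p_0)+v$ exists on $[T,\infty)$ and satisfies $|w-w^*|\le\rho$ there.
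\item[(b)] Suppose that all solutions starting near $w^*(0)$ satisfy a common bound $|x(t)|\le Ce^{-\mu t}$, $\mu>0$. Then every vector in the spectral subspace of $A$ for the closed right half-plane has zero $x$-component.
\end{itemize}
\end{lemma}

\textit{Proof:} Let $Q$ be the spectral projection onto that subspace. Take $\epsilon$ so small that no eigenvalue of $A$ has real part in $[-\epsilon,0)$. In the norm $\|v\|=\sup_{t\ge T}e^{\epsilon t}|v(t)|$, the operator
\[
\begin{aligned}
(\mathcal Gv)(t)={}&\int_T^te^{A(t-\tau)}(I-Q)v(\tau)\,d\tau\\
&-\int_t^\infty e^{A(t-\tau)}Qv(\tau)\,d\tau
\end{aligned}
\]
is bounded by a constant $C_0$ independent of $T$, and $d=\mathcal Gv$ solves $\dot d=Ad+v$.

Fix $0<\vartheta\le1/(2C_0)$. Choose a closed ball $\mathcal K$ about $\bar w$, of radius $\rho_0$, and then $T\ge t_*$, so that for $t\ge T$ we have $|w^*(t)-\bar w|\le\rho_0/2$ and $|\frac{\partial F}{\partial w}(w,r(t),p_0)-A|\le\vartheta$ on $\mathcal K$. With $\Pi$ the nearest-point projection onto $\mathcal K$, the map
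\[
R(t,w)=F(\Pi w,r(t),p_0)-A\Pi w
\]
is globally $\vartheta$-Lipschitz in $w$. The modified equation $\dot w=Aw+R(t,w)$ agrees with the nominal closed loop on $\mathcal K$.

(a) We may assume $\rho<\rho_0/2$. Let $w$ solve the modified equation with input $v$ and the given value $w(T)$. By the contraction principle,
\[
d=\mathcal G\big[R(\cdot,w)-R(\cdot,w-d)+v\big]
\]
has a solution with $\|d\|\le2C_0\delta$. Then $w-d$ solves the modified equation without input and starts within $(1+2C_0)\delta$ of $w^*(T)$. For small $\delta$, stability keeps the true nominal solution from this point within $\rho/2$ of $w^*$. That solution stays in $\mathcal K$ and therefore equals $w-d$. Thus $|w-w^*|\le\rho/2+2C_0\delta\le\rho$ for small $\delta$. So $w$ stays in $\mathcal K$ and solves the true equation with input $v$.

(b) Suppose that $f=Qf$ has $x$-component $f_x\ne0$. In the construction above take $2\epsilon<\mu$. Choose $C_1$ with $|e^{-At}f|\le C_1e^{\epsilon t}$ for $t\ge0$, and require also $2C_0C_1\vartheta\le|f_x|/2$. For $T_1>T$, solve on $[T,T_1]$
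\[
d(t)=e^{-2\epsilon T_1}e^{A(t-T_1)}f+\mathcal G\big[R(\cdot,w^*+d)-R(\cdot,w^*)\big](t),
\]
with the bracket extended by zero after $T_1$. The contraction principle gives $\|d\|\le2C_1e^{-\epsilon T_1}$, and hence
\[
|d(T_1)-e^{-2\epsilon T_1}f|\le\tfrac12|f_x|e^{-2\epsilon T_1}.
\]
For large $T_1$, the function $w^*+d$ stays in $\mathcal K$ and is part of a true solution starting near $w^*(0)$. Comparing the $x$-components of the two solutions at $T_1$ gives $\frac12|f_x|e^{-2\epsilon T_1}\le2Ce^{-\mu T_1}$. This fails for large $T_1$. \done

\begin{lemma}\label{lem:escape}
Let $r(t)\to\bar r$ with $(\bar w,\bar r)\in\mathcal D$, and put $A_p=\frac{\partial F}{\partial w}(\bar w,\bar r,p)$. Let $p^\sharp$ be a periodic piecewise constant signal such that the monodromy matrix $\Phi$ of $\dot d=A_{p^\sharp(t)}d$ has spectral radius greater than one. Then there are an open ball $\mathcal B$ about $\bar w$ and a time $T_0$ such that, for each $T\ge T_0$, the set of states $w(T)$ whose solutions under $p^\sharp(\cdot-T)$ remain in $\mathcal B$ forever has empty interior.
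\end{lemma}

\textit{Proof:} There are numbers $1<\nu_1<\nu_2$, a $\Phi$-invariant splitting $d=d'+d''$ with nontrivial first summand, and norms such that $|\Phi d'|\ge\nu_2|d'|$ and $|\Phi d''|\le\nu_1|d''|$. Use the norm $\max\{|d'|,|d''|\}$. Every matrix within $(\nu_2-\nu_1)/2$ of $\Phi$ preserves the cone $|d'|\ge|d''|$, and on this cone multiplies $|d'|$ by at least $(\nu_1+\nu_2)/2>1$.

The difference of two solutions in $\mathcal B$ solves a linear equation whose matrix is an average of Jacobians of $F$. If $\mathcal B$ is small and $T_0$ is large, all its one-period transition matrices are that close to $\Phi$. Two solutions whose difference at time $T$ is a nonzero vector of the cone therefore cannot both remain in $\mathcal B$. \done

\textit{Proof of Theorem \ref{th:no}:} If a solution from $\mathcal U$ with $p\equiv p_0$ satisfies (\ref{zeroexp}), we are done. Otherwise $\mathcal U$ is the union over $m\in\mathbb N$ of the relatively closed sets on which $|x(t)|\le me^{-t/m}$ for all $t$. One of them has interior points, and we replace $\mathcal U$ by its interior. By Lemma \ref{lem:baire}, choose a stable solution $w^*$ from $\mathcal U$ with $p\equiv p_0$. Let $(\bar w,\bar r)$ be the limit of $(w^*,r)$. The Jacobians there have the form
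\[
A_{(\theta,b)}=A_0+B_\theta+b\,e_nK,\qquad A_0=\begin{bmatrix}J&0\\ *&*\end{bmatrix}.
\]
Here $J$ is the $n\times n$ upper shift matrix, $e_i$ is the $i$th coordinate vector, and $K=\partial h/\partial w$. The matrix $B_\theta$ is linear in $\theta$, lower triangular, and zero outside the $x$-block. Put $A=A_{p_0}$.

\textit{Step 1: a destabilizing pattern.} We find a $\mathcal P$-valued signal $p^\sharp$ to which Lemma \ref{lem:escape} applies.

In situation (A), Lemma \ref{lem:shadow}(b) shows that $e_1^\top e^{At}e_n$ decays exponentially. Its Laplace transform therefore has no pole at zero. That transform is
\[
\frac{\nu^{-n}}{1-H(\nu)},\qquad H(\nu)=K(\nu I-A_0)^{-1}e_n .
\]
So $H$ has a pole of order at least $n\ge2$ at zero. The transform of a bounded function is $O(1/\nu)$ as $\nu\downarrow0$. Hence $Ke^{A_0t}e_n=\tr(e^{A_0t}e_nK)$ is unbounded on $t\ge0$. In other words, $e_nK$ does not belong to the linear space
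\[
\mathcal S=\{X:\ \textstyle\sup_{t\ge0}|\tr(e^{A_0t}X)|<\infty\}.
\]
Suppose that all products $e^{A_0t}e^{A\tau}$ with $t,\tau\ge0$ had spectral radius at most one. Then $e^{A\tau}$ and $e^{A_0\tau}$ would lie in $\mathcal S$ for all $\tau\ge0$. The space $\mathcal S$ is finite-dimensional, so differentiation at $\tau=0$ would give $A-A_0=e_nK\in\mathcal S$. Thus some product has spectral radius greater than one. By continuity we may take $t,\tau>0$ and replace $A_0$ by $A_{(0,b_1)}$ for a small $b_1>0$. This defines a pattern with $b\in\{b_1,1\}$.

In situation (B), the block triangular matrix $A_{(\theta_0,0)}$ has the positive eigenvalue $\phi_1'(0)^\top\theta_0$. The constant pattern $(\theta_0,b_1)$ works for small $b_1>0$.

In situation (C), choose $\theta_1$ with $B=B_{\theta_1}\ne0$. For each real $c$,
\begin{equation}\label{impulse}
e^{cB}=\lim_{\tau\downarrow0}\exp\big(\tau A_{(c\theta_1/\tau,\,1)}\big).
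\end{equation}
If $B$ has a nonzero diagonal entry, then $e^B$ or $e^{-B}$ has spectral radius greater than one, and (\ref{impulse}) supplies a constant pattern. Otherwise $B$ is nilpotent, and
\begin{equation}\label{trace}
\tr\big(e^{At}e^{cB}e^{A\tau}e^{c'B}\big)
\end{equation}
is a polynomial in $(c,c')$ whose $cc'$ coefficient is $\tr(e^{At}Be^{A\tau}B)$. Let $m\ge1$ be least such that some $B_{i+m,i}\ne0$. Give $x_i$ level $i$, and give all components of $\xi$ level $n+1$. From row to column, a nonzero entry of $A$ raises the level by at most one, and a nonzero entry of $B$ lowers it by at least $m$. A closed index path in $\tr(A^mBA^mB)$ must attain all these bounds. It then stays in the $x$-block and uses only the entries $A_{i,i+1}=1$ of $A$. Hence
\[
\tr(A^mBA^mB)=\sum_iB_{i+m,i}^2>0 .
\]
The analytic function $\tr(e^{At}Be^{A\tau}B)$ thus has a nonzero Taylor coefficient and is nonzero at some $t,\tau>0$. For these values, (\ref{trace}) is unbounded in $(c,c')$, so one of the products has spectral radius greater than one. By (\ref{impulse}) we obtain a pattern that uses $p_0$ and at most two other values.

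\textit{Step 2: repeated bursts.} Take $\mathcal B$ and $T_0\ge1$ from Lemma \ref{lem:escape}. Shrink $\mathcal B$ and then enlarge $T_0$, so that $\mathcal B\times r([T_0,\infty))$ has compact closure in $\mathcal D$ and $w^*([T_0,\infty))$ has compact closure in $\mathcal B$. Put $\sigma=|x|+|u|$. There is $L_0\ge1$ such that, for all values $p$ of $p^\sharp$,
\begin{equation}\label{vbound}
|F(w,r,p)-F(w,r,p_0)|\le L_0\sigma\quad\text{when }\sigma\le1 .
\end{equation}

We construct times $T_j\ge T_{j-1}+1$, nested closed balls $\mathcal V_j\subset\mathcal U$ of positive radius, and piecewise constant signals $p^j$. The signal $p^j$ equals $p^{j-1}$ before $T_{j-1}$ and equals $p_0$ from $T_j$ on. Every solution from $\mathcal V_j$ under $p^j$ will satisfy:
\begin{itemize}
\item[(I)] it stays in a compact subset of $\mathcal B$ for $t\ge T_0$;
\item[(II)] $\sigma(T_j)>e^{-T_j/j}$, if $j\ge1$.
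\end{itemize}
For $j=0$, take $p^0\equiv p_0$ and a small ball about $w^*(0)$.

Suppose that stage $j$ is complete. By the hypothesis and Lemma \ref{lem:baire}, some solution $w^j$ from the interior of $\mathcal V_j$ under $p^j$ is stable and convergent. Let $\rho>0$ be less than the distance from $w^j([T_0,\infty))$ to $\partial\mathcal B$. Apply Lemma \ref{lem:shadow}(a) to $w^j$, with $t_*=T_j$ and a small $\epsilon<1/(j+1)$, to get $T$ and $\delta$. Let $\mathcal N\subset\mathcal V_j$ be an open neighborhood of $w^j(0)$ whose solutions stay within $\min\{\rho,\delta\}$ of $w^j$. Choose $T'\ge T+1$ so that
\[
\bar\sigma(t):=\frac{\delta e^{-\epsilon t}}{2L_0}>e^{-t/(j+1)}\quad\text{for }t\ge T'.
\]
Apply $p^j$ before $T'$ and $p^\sharp(\cdot-T')$ afterwards.

Some solution from $\mathcal N$ must reach $\sigma\ge\bar\sigma$ at a time $t\ge T'$. Otherwise (\ref{vbound}) and Lemma \ref{lem:shadow}(a) would make all of them global and keep them in $\mathcal B$. Their states at $T'$ form a nonempty open set, so this would contradict Lemma \ref{lem:escape}.

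Select such a solution, and let $T_{j+1}\ge T'$ be its first time with $\sigma\ge\bar\sigma$. Define $p^{j+1}$ by returning to $p_0$ at $T_{j+1}$. By continuous dependence, on a small closed ball $\mathcal V_{j+1}\subset\mathcal N$ about the selected initial state, (II) holds and $\sigma\le2\bar\sigma$ on $[T',T_{j+1})$. Then (\ref{vbound}) and Lemma \ref{lem:shadow}(a) give (I). This completes the induction.

\textit{Step 3: the limit.} Take an initial state in $\bigcap_j\mathcal V_j$ and the signal that equals $p^j$ before $T_j$ for every $j$. The solution stays in $\mathcal B$ after $T_0$, so it is confined. By (II), $\sigma$ does not decay exponentially.

Suppose nevertheless that $|x(t)|\le Ce^{-\mu t}$ with $\mu>0$. On $[T_0,\infty)$ the input $u=h(w,r)$ is bounded and Lipschitz in time; let $L_u>0$ bound both its size and its Lipschitz constant. On the interval from $t$ to $t+|u(t)|/(2L_u)$, the input keeps its sign and at least half its size. Integrating the last state equation of (\ref{system}) over this interval gives
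\[
\frac{\min b}{4L_u}\,|u(t)|^2\le Ce^{-\mu t}.
\]
So $\sigma$ decays exponentially, a contradiction. Since $x$ is bounded, (\ref{zeroexp}) follows. \done

This settles which plants admit exponential regulation by convergent $C^1$ controllers under the prior knowledge used in \cite{chen,ye}.

\begin{corollary}\label{cor}
Let the regressors, the sign of $b$, and the radius of a ball containing $\theta(t)$ be known. Let the center of the ball and the bounds on $|b|$ be unknown. Consider $C^1$ controllers (\ref{class}) such that, for all such parameters and all initial states in a fixed nonempty open set, the solution is convergent and $x$ decays at some exponential rate. Such a controller exists if and only if $n=1$ and $\phi_1'(0)=0$.
\end{corollary}

\textit{Proof:} We may take $b>0$. Necessity follows from situations (A) and (B), in which $\theta$ is constant. For sufficiency use (\ref{control}) and (\ref{Nknown}) with a convergent $\varphi$, $\dot k=q(x)$ and $k(0)>1$. If $k\to\infty$, Lemma \ref{lem:design}(b) would make $q$ integrable. So $k$ converges, and $x\to0$ by (\ref{point}). As $\phi_1'(0)=0$, we then have $\frac{d}{dt}|x|\le(-\ell_b+o(1))|x|$. \done

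\subsection{The Constant Cannot Be Uniform}
The weighted design of \cite{yewu} has an exponential estimate whose constant is uniform over parameter signals with a given range. We show that under Assumption \ref{as1} this is incompatible with confinement, even for controllers that are neither $C^1$ nor convergent.

\begin{theorem}\label{th:unif}
Apply any controller (\ref{class}) to (\ref{scalar}). Suppose that for $\theta\equiv0$ it has a confined solution $w^*=(x^*,\xi^*)$ such that $x^*\to0$ and $x^*$ is not eventually identically zero. Then there are $M,c>0$ and arbitrarily large times $T$ with the following property. If $\theta$ jumps from $0$ to $M$ at time $T$, the solution from $w^*(0)$ reaches $|x|\ge c$ after $T$.
\end{theorem}

\textit{Proof:} Use the norm $\|d\|=\max\{|d_x|,|d_\xi|\}$. Choose $\rho>0$ and $L\ge1$ so that $g$ and $h$ are $L$-Lipschitz in $w$ on the tube $\|w-w^*(t)\|\le\rho$, for all $t$. Set $M=6L$. There are arbitrarily large $T$ with
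\[
a:=|x^*(T)|=\sup_{t\ge T}|x^*(t)|>0,
\]
and $a\to0$ along them. Let $w^1$ and $w^2$ be the solutions for jumps at $T$ and at $T'=T+a^2$. After its jump, and inside the tube, each deviation $d=w^i-w^*$ satisfies
\begin{equation}\label{dev}
|\dot d_x-M(d_x+x^*)|\le L\|d\|,\qquad|\dot d_\xi|\le L\|d\| .
\end{equation}

Since $\dot x^*$ is bounded, $x^*=x^*(T)+O(a^2)$ on $[T,T']$. By (\ref{dev}) and Gronwall's inequality, $f=w^1-w^2$ satisfies $|f_x(T')|=Ma^3+O(a^4)$ and $f_\xi(T')=O(a^5)$. After $T'$, while both solutions are in the tube, we have $\frac{d}{dt}|f_x|\ge5L|f_x|$ and $|\dot f_\xi|\le L|f_x|$ on the cone $|f_x|\ge|f_\xi|$. So the cone is invariant, and for small $a$,
\begin{equation}\label{split}
|f_x(t)|\ge a^3e^{5L(t-T')}.
\end{equation}

Suppose that after $T'$, and before leaving the tube, neither deviation satisfies
\begin{equation}\label{region}
|d_x|\ge\max\{|d_\xi|,2a\}.
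\end{equation}
Then (\ref{dev}) gives $\|d\|\le\max\{|d_\xi|,2a\}\le2ae^{L(t-T')}$ for both. Both therefore stay in the tube until $e^{L(t-T')}=\rho/(2a)$. At that time (\ref{split}) gives $2\rho\ge a^3(\rho/2a)^5$, which is false for small $a$.

So one deviation satisfies (\ref{region}) inside the tube. From then on, $\frac{d}{dt}|d_x|\ge2L|d_x|$ and $|\dot d_\xi|\le L|d_x|$. Thus (\ref{region}) persists until $|d_x|=\rho$, and at that moment $|x|\ge\rho-a\ge\rho/2$. Take $c=\rho/2$, with jump time $T$ or $T'$. \done

\begin{remark}
The condition that $x^*$ is not eventually zero holds whenever $x^*(0)\ne0$ and $u$ vanishes at $x=0$, as it does in (\ref{control}). For a general controller it can fail only on a meager set of initial states, since each set $\{w(0):x(m)=0\}$, $m\in\mathbb N$, is nowhere dense. Hence the constant in Theorem \ref{th:main} cannot in general be a function of the initial state and the parameter bounds alone. For the same reason, the funnel cannot be required to close to zero width, however slowly.
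\end{remark}

\section{Example}
The plant used for illustration in \cite{ye} is
\[
\dot x_1=\theta(t)x_1+x_2,\qquad\dot x_2=b(t)u .
\]
For $n=2$, the complete controller of Theorem \ref{th:main}(a) is
\[
\begin{aligned}
z_2&=x_2+\frac{k^2x_1}{1-\varphi^2x_1^2},& s&=k+\frac{\varphi^2z_2^2}{1-\varphi^2z_2^2},\\
u&=-s^4\cos(s)\,z_2,& \dot k&=2\lambda|\sin k|+q(x).
\end{aligned}
\]
Take $k(0)=1$, $\varphi(t)=10\min\{t,1\}$ and $\lambda=1$. For every initial state and all parameters satisfying Assumptions \ref{as1}--\ref{as2}, we get $|y(t)|<0.1$ for $t\ge1$ and $|x(t)|\le Ce^{-t}$. Now replace $|\sin k|$ by $\sin^2k$. By Theorem \ref{th:main}, the funnel, the convergence of $k$ and the limit $x\to0$ are all retained. By Theorem \ref{th:no}, exponential decay is lost for some initial state with $k(0)>1$, with $\theta\equiv0$ and a two-valued $b$.

\section{Conclusion}
Strict-feedback systems with bounded, arbitrarily fast parameters and an unknown fixed control direction can be regulated at any assigned exponential rate, inside a global output funnel, by a Lipschitz controller with one convergent gain. Persistent excitation, switching and growing weights are unnecessary. For plants of order at least two, a controller of the form (\ref{class}) that achieves this from an open set of initial states must give up either continuous differentiability or the convergence of its signals. When the control direction is known, giving up either one is enough.

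The gains $k^{2^i}$ were chosen to keep the proof short and are large for high-order plants. It remains open how far they can be reduced, and whether Theorem \ref{th:perron} holds with an unknown control direction.

\end{document}
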